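\documentclass[11pt]{article}

\usepackage[left=3.5cm, right=3.5cm, top=3cm, bottom=3.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{latexsym}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}{Theorem}[section]

\newcommand{\bx}{\mathbf{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\rc}{\rho_{\mathrm{can}}}
\newcommand{\hrc}{\hat{\rho}_{\mathrm{can}}}

\title{Clustering variables by canonical correlation:\\
a short proof of consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
B\"uhlmann, R\"utimann, van de Geer and Zhang group the covariables of a
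regression model by repeatedly merging the two clusters with the largest
canonical correlation. Their main theorem says that, for a Gaussian design,
this recovers the finest separated population clustering with high
probability. We give a short proof with the original constants and the
original probability bound. It uses the standard bounds for the extreme
singular values of a Gaussian matrix, the triangle inequality between clusters
and the law of cosines within clusters. No sample covariance matrix is
inverted or perturbed. The argument also avoids a step of the original proof
which fails for clusters of large rank.
\end{abstract}

\section{Introduction}

In a linear model $\mathbf{Y} = \bx\beta^0 + \boldsymbol{\varepsilon}$ with an
$n \times p$ design $\bx$ and $p \gg n$, the effects of nearly collinear
covariables can hardly be told apart. \citet{brgz} therefore cluster the
columns of $\bx$ by canonical correlation and then select entire clusters with
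a Lasso-type method. Their main result, Theorem 2.2, is a finite-sample
guarantee that the first step finds the correct clusters. We give a simpler
proof of it. All our references to their paper are to the arXiv version of
September 2012.

The clustering can go wrong in two ways. Two true clusters may be merged, if a
canonical correlation between them is overestimated. A true cluster may be
left in pieces, if a canonical correlation inside it is underestimated. Thus
two one-sided bounds suffice, and each of them follows by comparing the
lengths of three vectors.

\subsection{Relation to earlier work and our contribution}

\citet[Lemma 7.2]{brgz} aim at a two-sided bound for the error of the sample
correlation, uniformly over pairs of linear combinations. This takes a long
perturbation calculation with square roots and inverse square roots of sample
covariance matrices. We know of no other proof of their theorem with its
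stated constants.

Canonical correlations are cosines of principal angles \citep{bjorck}, and
Gaussian sampling acts on the underlying subspaces as a random linear map. The
distortion of angles under random maps is studied by \citet{avron},
\citet{li} and \citet{jiao}, and \citet{gao} bound the error of the leading
sample canonical correlation for several classes of distributions. The
guarantees in these papers involve unspecified constants or a different
sampling scheme, and they do not give the margin required here.

Our ingredients are classical. Splitting a vector along and across a subspace,
so that the Gaussian images of the two parts are independent, is the usual
regression decomposition. It appears in \citet{brgz} and, in the geometric
form used here, in \citet[Lemma 8 and Sec.~4]{li} for a line and a subspace.
Our bound within clusters is an easy relative of the generalized Wielandt
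inequality \citep[cf.][]{lin}. The induction showing that the algorithm finds
the finest clustering is due to \citet{brgz}, and we include it for
completeness.

What we add is the replacement of their Lemma 7.2 by Proposition
\ref{prop.main} below. The main observation is that the projection of the
smaller cluster onto the larger one has at most the \emph{smaller} dimension.
With this, one triangle inequality gives the asymmetric constant of the
theorem. The only result we quote without proof is the singular value bound of
\citet{ds}, on which the original proof relies as well.

\section{Clustering covariables}\label{sec.cluster}

Let the rows of $\bx$ be
\begin{equation}\label{model}
X_1,\ldots,X_n\ \mbox{i.i.d.}\ \sim \cN_p(0,\Sigma),
\end{equation}
where $\Sigma$ may be singular. For disjoint nonempty sets $J,K \subseteq
\{1,\ldots,p\}$, the canonical correlation $\rc(J,K)$ is the maximum of
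$a^T\Sigma b$ over vectors $a$ supported in $J$ and $b$ supported in $K$ with
$a^T \Sigma a \le 1$ and $b^T\Sigma b \le 1$. Replacing $\Sigma$ by
$\bx^T\bx/n$ gives the sample version $\hrc(J,K)$. Both take values in $[0,1]$
and can only increase when $J$ or $K$ is enlarged.

Let $c$ stand for either $\rc$ or $\hrc$, and let $0<\tau<1$. A partition of
$\{1,\ldots,p\}$ is \emph{$\tau$-separated} for $c$ if $c(J,K) \le \tau$ for
any two distinct clusters $J$ and $K$. The partition with a single cluster
always qualifies. One partition \emph{refines} another if each of its clusters
lies in a cluster of the other. Algorithm \ref{alg} is the procedure of
\citet{brgz}; as in their proofs, separation is tested before every merger,
including the first.

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\STATE Let $\cG = \{\{1\},\ldots,\{p\}\}$.
\WHILE{$\cG$ is not $\tau$-separated for $c$}
\STATE Replace two distinct clusters $J,K \in \cG$ maximizing $c(J,K)$ by
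$J \cup K$.
\ENDWHILE
\end{algorithmic}
\caption{Agglomerative clustering by canonical correlation.}\label{alg}
\end{algorithm}

\begin{theo}\label{th.finest}
{\rm \citep[Theorem 2.1]{brgz}} The output of Algorithm \ref{alg} is
$\tau$-separated and refines every $\tau$-separated partition. It is thus the
unique finest $\tau$-separated partition for $c$.
\end{theo}

We write $\hat{\cG}(\tau)$ for the output with $c = \hrc$ and
$\cG_{\mathrm{finest}}(\tau)$ for the output with $c = \rc$. Now fix $t>0$ and
a partition $\cG^0 = \{G_1,\ldots,G_q\}$ with ranks $d_r =
\rank(\Sigma_{G_r,G_r}) \ge 1$, and put
\begin{equation}\label{constants}
x = \sqrt{2\{t + \log(q(q+1))\}},\quad
t_r = \frac{\sqrt{d_r} + x}{\sqrt{n}},\quad
\Delta^*_{r,\ell} = \frac{3(t_r \wedge t_\ell) + (t_r \vee t_\ell)}
{(1-t_r)(1-t_\ell)}.
\end{equation}

\begin{theo}\label{th.main}
{\rm \citep[Theorem 2.2]{brgz}} In the model (\ref{model}), assume that
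$t_r<1$ for all $r$ and that
\begin{equation}\label{gap}
\begin{split}
&\max_{r<\ell}\big\{\rc(G_r,G_\ell) + \Delta^*_{r,\ell}\big\}
\le \tau_- \le \tau_+\\
&\qquad < \min_{r}\ \min_{\{G_{r;k}\}}
\Big\{\max_{k_1<k_2}\rc(G_{r;k_1},G_{r;k_2}) - \Delta^*_{r,r}\Big\},
\end{split}
\end{equation}
where $\{G_{r;k}\}$ runs through the partitions of $G_r$ into at least two
parts, and an empty maximum or minimum imposes no condition. Then
$\cG_{\mathrm{finest}}(\tau) = \cG^0$ for every $\tau \in [\tau_-,\tau_+]$,
and
\[
\PP\big[\hat{\cG}(\tau) = \cG_{\mathrm{finest}}(\tau)\ \mbox{for all}\
\tau \in [\tau_-,\tau_+]\big] \ge 1 - e^{-t}.
\]
\end{theo}

Both theorems are proved in Section \ref{sec.proofs}.

\medskip\noindent
\textbf{Remark 1.} The condition $t_r<1$ is not displayed in the original
statement, but the original proof uses it when dividing by $1-t_r$, and it
cannot be dropped. Take $n=1$ and $X_1 = (Z,Z,Z',Z')^T$ with independent
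standard normal $Z,Z'$, and let $\cG^0 = \{\{1,2\},\{3,4\}\}$ and $t=50$. Then
$t_1=t_2>11$ and all $\Delta^*_{r,\ell}$ are below $0.44$, so (\ref{gap}) holds
with $\tau_-=\tau_+=1/2$. Yet almost surely all sample canonical correlations
equal one, and the algorithm returns a single cluster.

\medskip\noindent
\textbf{Remark 2.} As in the original proof, the data are not centered. The
centered Gram matrix has the law of an uncentered one from $n-1$ observations,
so everything holds for centered data with $n-1$ in place of $n$.

\section{Theoretical results for sample canonical correlations}

\subsection{Two one-sided bounds}

The probabilistic content of Theorem \ref{th.main} is contained in the next
result, whose proof is in Section \ref{sec.proofprop}.

\begin{prop}\label{prop.main}
In the model (\ref{model}), number the clusters so that $t_1 \le \cdots \le
t_q$, and assume $t_q<1$. With probability at least $1-e^{-t}$, both of the
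following hold.
\begin{enumerate}
\item For all $r<\ell$,
\begin{equation}\label{between}
\hrc(G_r,G_\ell) \le \rc(G_r,G_\ell) + \frac{3t_r+t_\ell}{1-t_r}.
\end{equation}
\item For all $r$ and all disjoint nonempty $J,K \subseteq G_r$,
\begin{equation}\label{within}
\hrc(J,K) \ge \rc(J,K) - \Delta^*_{r,r}\,\{1-\rc(J,K)\}.
\end{equation}
\end{enumerate}
\end{prop}

The error terms are $\Delta^*_{r,\ell}$ and $\Delta^*_{r,r}$ multiplied by the
factors $1-t_\ell$ and $1-\rc(J,K)$, respectively. We thus obtain slightly
more than the theorem requires.

\subsection{A comparison}

The two comments in this subsection are not used in the proofs.

The proof of Lemma 7.2 in \citet{brgz} works on an event $\Omega_{r,\ell}$ on
which a $d_r \times d_\ell$ matrix of independent $\cN(0,1)$ entries has
spectral norm at most $\sqrt{n}\,(t_r \wedge t_\ell)$. This event need not be
likely. For $q=2$, $d_r=1$ and fixed $t$, it requires a standard normal vector
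in $\R^{d_\ell}$ to have length at most $1+x$. The probability of this tends
to zero as $d_\ell \to \infty$, whatever $n$ is. The threshold
$\sqrt{n}\,(t_r+t_\ell)$ is valid, but inserting it in the original
calculation gives, for $t_r \le t_\ell$, the leading term $4t_r+2t_\ell$
instead of $3t_r+t_\ell$. Proposition \ref{prop.main} shows that the constant
in the theorem is nevertheless correct.

One might instead use only that sampling changes standard deviations by
factors in $[1-\delta,1+\delta]$ on the joint span of two clusters. This does
not reach the stated constant either. The matrix
$\mathrm{diag}(1+\delta,1-\delta)$ maps the orthogonal vectors $(1,1)^T$ and
$(1,-1)^T$ to vectors with cosine $2\delta/(1+\delta^2)$. When $t_r \ll t_\ell
\ll 1$ and $\delta \approx t_\ell$, this is about twice $\Delta^*_{r,\ell}$.

\section{Conclusions}

Consistency of canonical correlation clustering needs only an upper bound
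between clusters and a lower bound within clusters. Treating them separately
replaces the perturbation analysis of sample covariance matrices by two
elementary inequalities for triangles, at no cost in the constants. The
results of \citet{brgz} on the subsequent Lasso step do not depend on these
bounds, and we have not revisited them.

\section{Proofs}\label{sec.proofs}

\subsection{Proof of Theorem \ref{th.finest}}

After at most $p-1$ mergers the algorithm stops, and it stops at a
$\tau$-separated partition. Let $\mathcal{H}$ be any $\tau$-separated
partition. The singletons refine $\mathcal{H}$. Suppose that the current
partition refines $\mathcal{H}$ and that $J \subseteq H$ and $K \subseteq H'$
are merged next, where $H,H' \in \mathcal{H}$. If $H \ne H'$, then $\tau <
c(J,K) \le c(H,H') \le \tau$, which is impossible. So $H=H'$, and the new
partition again refines $\mathcal{H}$.\hfill$\Box$

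\subsection{Proof of Proposition \ref{prop.main}}\label{sec.proofprop}

We write $\|\cdot\|$ for the Euclidean norm and call a matrix \emph{standard}
if its entries are i.i.d.\ $\cN(0,1)$.

\begin{lemma}\label{lem.ds}
{\rm \citep[Theorem II.13]{ds}} Let $W$ be a standard $m \times k$ matrix and
$x>0$. Each of the inequalities
\[
\max_{\|z\|=1}\|Wz\| \le \sqrt{m}+\sqrt{k}+x,\qquad
\min_{\|z\|=1}\|Wz\| \ge \sqrt{m}-\sqrt{k}-x
\]
fails with probability at most $e^{-x^2/2}$.
\end{lemma}

The reference takes $k \le m$. For $k>m$, the first inequality follows by
transposition and the second is trivial.

\medskip\noindent
\emph{Notation.} For subspaces $E,F$ of a Euclidean space, let $\cos(E,F)$ be
the maximum of $u^Tv$ over $u \in E$ and $v \in F$ of length at most one.
Equivalently, it is the norm of the orthogonal projection onto $F$, restricted
to $E$. We may take $\bx = \sqrt{n}\,A\Sigma^{1/2}$, where $\sqrt{n}\,A$ is a
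standard $n \times p$ matrix. If $V_J$ is the span of the columns of
$\Sigma^{1/2}$ indexed by $J$, the definitions read
\[
\rc(J,K) = \cos(V_J,V_K),\qquad \hrc(J,K) = \cos(AV_J,AV_K).
\]
Put $V_r = V_{G_r}$, a space of dimension $d_r$. Let $P_\ell$ and
$\hat{P}_\ell$ be the orthogonal projections onto $V_\ell$ and $AV_\ell$.

\medskip\noindent
\emph{The event.} We claim that with probability at least $1-e^{-t}$, for all
$r$ and all $\ell>r$,
\begin{align}
(1-t_r)\|u\| \le \|Au\| &\le (1+t_r)\|u\| && (u \in V_r),\label{ev1}\\
\|Av\| &\le (1+t_r)\|v\| && (v \in P_\ell V_r),\label{ev2}\\
\|\hat{P}_\ell Aw\| &\le (t_r+t_\ell)\|w\| && (w \in (I-P_\ell)V_r).\label{ev3}
\end{align}
The three subspaces on the right are non-random and have dimension at most
$d_r$; a zero subspace can be ignored. If the columns of $B$ are an
orthonormal basis of one of them, then $\sqrt{n}\,AB$ is standard. By Lemma
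\ref{lem.ds}, each inequality in (\ref{ev1}) and (\ref{ev2}) therefore fails
with probability at most $e^{-x^2/2}$.

In (\ref{ev3}) we have $P_\ell B=0$, so $AB$ is independent of $AP_\ell$.
Condition on $AP_\ell$, and let the columns of $U$ be an orthonormal basis of
its range $AV_\ell$. Then $\|\hat{P}_\ell ABz\| = \|U^TABz\|$, and
$\sqrt{n}\,U^TAB$ is standard with at most $d_\ell$ rows and $d_r$ columns.
Since $\sqrt{d_\ell}+\sqrt{d_r}+x \le \sqrt{n}\,(t_r+t_\ell)$, Lemma
\ref{lem.ds} bounds the failure probability of (\ref{ev3}) by $e^{-x^2/2}$ as
well. There are $2q+2\binom{q}{2} = q(q+1)$ inequalities in all, and
$q(q+1)e^{-x^2/2} = e^{-t}$. This proves the claim. From now on we assume
(\ref{ev1})--(\ref{ev3}).

\medskip\noindent
\emph{Between clusters.} Let $r<\ell$ and $\rho = \rc(G_r,G_\ell)$. Write a
unit vector $u \in V_r$ as $u=v+w$ with $v = P_\ell u$. Then $\|v\| \le \rho$
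and $\|w\| \le 1$, so the triangle inequality gives
\[
\frac{\|\hat{P}_\ell Au\|}{\|Au\|}
\le \frac{\|Av\| + \|\hat{P}_\ell Aw\|}{\|Au\|}
\le \frac{(1+t_r)\rho + t_r + t_\ell}{1-t_r}
= \rho + \frac{(1+2\rho)t_r+t_\ell}{1-t_r}.
\]
The maximum of the left-hand side over $u$ is $\hrc(G_r,G_\ell)$. As $\rho \le
1$, we obtain (\ref{between}).

\medskip\noindent
\emph{Within a cluster.} Let $J,K \subseteq G_r$, $\rho = \rc(J,K)$ and
$\hat\rho = \hrc(J,K)$. If $\rho=0$, (\ref{within}) is trivial. Otherwise
choose unit vectors $u \in V_J$ and $v \in V_K$ with $u^Tv=\rho$. We use
$(Au)^TAv \le \hat\rho\,\|Au\|\|Av\|$ and $\|Au\|^2+\|Av\|^2 \ge
2\|Au\|\|Av\|$ in the law of cosines, and then apply (\ref{ev1}) to the
vectors $u$, $v$ and $u-v$ of $V_r$:
\[
1-\hat\rho \le \frac{\|Au-Av\|^2}{2\|Au\|\|Av\|}
\le \frac{(1+t_r)^2}{(1-t_r)^2}\cdot\frac{\|u-v\|^2}{2}
= (1+\Delta^*_{r,r})(1-\rho).
\]
This is (\ref{within}).\hfill$\Box$

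\subsection{Proof of Theorem \ref{th.main}}

Let $c=\rc$, or let $c=\hrc$ on the event of Proposition \ref{prop.main}. In
both cases, for $r \ne \ell$ and disjoint nonempty $J,K \subseteq G_r$,
\[
c(G_r,G_\ell) \le \rc(G_r,G_\ell) + \Delta^*_{r,\ell},\qquad
c(J,K) \ge \rc(J,K) - \Delta^*_{r,r}.
\]
Let $\tau \in [\tau_-,\tau_+]$. By the first inequality and (\ref{gap}),
$\cG^0$ is $\tau$-separated for $c$. By Theorem \ref{th.finest}, the output of
Algorithm \ref{alg} refines $\cG^0$. If it divided some $G_r$ into two or more
clusters, the second inequality and (\ref{gap}) would give two of them with
$c(J,K) > \tau_+ \ge \tau$, although the output is $\tau$-separated. Hence the
output is $\cG^0$. The event does not depend on $\tau$, so both assertions
follow.\hfill$\Box$

\end{document}
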